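\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ws}{W_{\mathrm{str}}}
\newcommand{\Wt}{W_{\mathrm{tmp}}}

\title{Temporal versus Structural Relaxation:\\
Adversarial Scheduling of Dijkstra's Algorithm\\ on Dense Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporally $\rho$-relaxed priority queue may ignore the $\rho$ newest items, and a structurally $\rho$-relaxed one may ignore any $\rho$ items. Wimmer et al.\ observed that their analysis of Dijkstra's algorithm on random graphs does not distinguish the two. We show that the total work does. We consider Erd\H{o}s--R\'enyi graphs with $n$ nodes, constant edge probability $p$ and uniform random weights, at most $\rho$ threads working in synchronous phases, and a queue controlled by an adversary who knows the weights.

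Under structural relaxation with $\rho\le pn/200$, the largest possible number of node relaxations is $\exp(\Theta(\log n+\rho^{1/4}))$ with high probability. Polynomial work is therefore guaranteed exactly when $\rho=O(\log^4 n)$. Under temporal relaxation with $\rho\le n$, with high probability every execution performs $n+O(n^{3/4}\rho^{1/4}\log^7 n)$ node relaxations, which is $(1+o(1))n$ even for nearly linear $\rho$.
\end{abstract}

\section{Introduction}

Concurrent priority queues scale better when a \texttt{pop} operation may overlook a few items. Wimmer, Cederman, Versaci, Tr\"aff and Tsigas~\cite{source} describe two ways to specify this. \emph{Temporal} $\rho$-relaxation lets the queue ignore the last $\rho$ items pushed, while \emph{structural} $\rho$-relaxation lets it ignore $\rho$ items of any age. For Dijkstra's algorithm on random graphs they bound, under a randomness conjecture, the useless work of one phase in terms of the current gaps between tentative distances. Age plays no role in that bound, and they propose structural relaxation as a cheaper way to obtain similar guarantees. The $k$-LSM queue~\cite{klsm} was later designed for the structural specification. In this work we ask how much \emph{total} work each specification permits on these graphs.

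The closest earlier bound is due to Alistarh, Koval and Nadiradze~\cite{akn}. Suppose that a scheduler always returns one of the $k$ best tasks, and is also fair, in that the best task is returned within $k$ steps. Then the extra work is $O(\mathrm{poly}(k)\,d_{\max}/w_{\min})$, where $d_{\max}$ is the largest distance and $w_{\min}$ the smallest weight. Neither of our specifications implies such fairness, and on dense random graphs $d_{\max}/w_{\min}$ is already of order $n\log n$. Williams and Sanders~\cite{ws} point out that bounded rank error allows the best item to be delayed indefinitely, and they bound the overhead of branch-and-bound in terms of delay. Exponential examples for label-correcting algorithms are classical~\cite{johnson,shier}, but both their graphs and their weights are designed for the purpose. For designed graphs with random weights, Meyer~\cite{meyer} proves superlinear polynomial lower bounds for specific algorithms. We know of no earlier superpolynomial lower bound when graph and weights are both random, and of no earlier bound of the right order in $\rho$.

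We show that on dense random graphs the logarithm of the work that an adversarial structural queue can cause is $\Theta(\log n+\rho^{1/4})$, for $\rho$ up to a constant fraction of $n$. An adversarial temporal queue causes only $o(n)$ useless work, for $\rho$ up to $n/\mathrm{polylog}\,n$. For $\rho=\sqrt n$, for instance, the two guarantees on the same input are $\exp(\Theta(n^{1/8}))$ and $(1+o(1))n$. These are statements about specifications. A particular implementation may behave much better, but a proof of this must use more than its rank bound.

\section{The model}

\subsection{Random inputs}

We use the input model of~\cite{source} with a constant $p\in(0,1]$. The undirected graph $G$ has a set $V$ of $n$ nodes and a source $s$. Independently, each pair is an edge with probability $p$, and each edge has a weight uniform in $(0,1]$. We multiply all weights by $pn$ and give non-edges weight $\infty$. The resulting weights $w(e)$ are independent, and
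\[
\Pr[w(e)\le y]=y/n\qquad(0\le y\le pn).
\]
Paths are simple. A path $\pi$ has $|\pi|$ edges and weight $w(\pi)$. Almost surely, paths with different edge sets have different weights. We write $d(v)$ for the distance from $s$ to $v$, and $L=\ln n$. Constants may depend on $p$ only, and ``w.h.p.'' means with probability tending to $1$ as $n\to\infty$.

\subsection{Executions}

There are $P$ places (threads), which work in phases $t=0,1,\dots$ At the start of phase $t$, node $v$ has a tentative distance, or \emph{label}, $\delta_t(v)$. Initially $s$ is active with label $0$, and all other nodes are inactive with label $\infty$.

In phase $t$ the queue selects a set $\Phi_t$ of active nodes with $1\le|\Phi_t|\le P$. Places may be idle, since the interface of~\cite{source} lets a \texttt{pop} fail while another place makes progress. Every $u\in\Phi_t$ is \emph{relaxed}: it becomes inactive and offers $\delta_t(u)+w(u,v)$ to each neighbor $v$. A node whose best offer is below its label adopts that offer and becomes, or stays, active. This is a \emph{push}. The pushes of one phase are ordered arbitrarily. The execution ends when no node is active.

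The \emph{work} is $\sum_t|\Phi_t|$. A relaxation of $v$ is \emph{useless} if its label exceeds $d(v)$. In a connected graph exactly $n$ relaxations are not useless. Labels never increase, each finite label is the weight of a path from $s$, and no node is relaxed twice with the same label. Moreover,
\begin{equation}\label{eq:inactive}
\delta_t(v)\le\delta_t(u)+w(u,v)\quad\text{for all $v$, if $u$ is inactive at the start of phase $t$.}
\end{equation}

\subsection{$\rho$-relaxation}

Let $f_t$ be the largest label in $\Phi_t$. An active node outside $\Phi_t$ is \emph{ignored} if its label is below $f_t$. An execution is \emph{structural} if every phase ignores at most $\rho$ nodes. It is \emph{temporal} if every ignored node received its current label in one of the last $\rho$ pushes before the phase. The latter is the specification of the centralized data structure of~\cite{source}. Every temporal execution is structural.

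The parameters are integer functions of $n$ with $1\le P\le\rho\le n$. Thus in either kind of execution
\begin{equation}\label{eq:rank}
\text{at most $2\rho$ active nodes have a label below $f_t$ at the start of phase $t$.}
\end{equation}
Let $\Ws$ and $\Wt$ be the maximum work of a structural and of a temporal execution on $G$. The maximum is taken after the graph and the weights have been drawn.

\section{Useless work}

We state the results here and prove them in Section~\ref{sec:proofs}.

\subsection{Structural relaxation}

\begin{theorem}\label{thm:str}
Let $p$ be constant and $1\le P\le\rho\le pn/200$. Then w.h.p.
\[
\ln\Ws=\Theta\bigl(\ln n+\rho^{1/4}\bigr).
\]
The lower bound holds for all $\rho\le n$, and uses one relaxation per phase.
\end{theorem}

The exponent arises from two squarings. A binary counter with $m$ bits can be built from pairs of paths whose weights agree to $\Theta(m)$ digits. In a random graph such paths need about $m$ edges, so the counter has about $m^2$ nodes and weight $m^2$. Each of its nodes then has about $m^2$ neighbors that must be kept waiting, which gives $\rho\approx m^4$. The upper bound shows that no other strategy improves the exponent.

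Work efficiency is lost well before the work becomes superpolynomial.

\begin{proposition}\label{prop:small}
Let $p$ be constant and $1\le P\le\rho\le pn/200$. Then w.h.p.\ $\Ws=\Omega(n\rho/\ln n)$.
\end{proposition}

\subsection{Temporal relaxation}

\begin{theorem}\label{thm:tmp}
Let $p$ be constant and $1\le P\le\rho\le n$. Then w.h.p.
\[
\Wt=n+O\bigl(n^{3/4}\rho^{1/4}\ln^7n\bigr).
\]
\end{theorem}

The difficulty here is that items age only when pushes occur. We have to show that a stretch of phases with few pushes cannot contain much useless work.

\begin{remark}
Theorem~\ref{thm:str} does not contradict the per-phase formula of~\cite{source}, which takes the gaps between labels as given. Those gaps themselves depend on the specification.
\end{remark}

\section{Proofs and lemmata}\label{sec:proofs}

\subsection{Properties of the random graph}

Put $D=20000$ and $C_0=5(D+1)$. An edge is \emph{light} if its weight is at most $D$. The next lemma uses standard expansion arguments; see~\cite{krivelevich} for the method behind (c).

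\begin{lemma}\label{lem:graph}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For all $y\ge10L$, every node has at most $3y$ edges of weight at most $y$.
\item[(b)] Every path satisfies $|\pi|\le\max\{2L,e^2w(\pi)\}$.
\item[(c)] Every set $U$ of at least $n/5$ nodes has a \emph{core}: a subset $U^*$ of at least $|U|-n/100$ nodes, any two of which are joined inside $U^*$ by a path of at most $4L$ light edges.
\item[(d)] Let $1\le R\le pn/100$ and $z\ge C_0L$. Let $F,S,U$ be node sets with $|F|\le R$, $S\cap F=\emptyset$, $|S|\ge C_0R/z$ and $|U|\ge n/2$. Then some path $\pi$ from $S$ to $U$ avoids $F$ and has $w(\pi)+|\pi|<z-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an integer $y\ge10L$, a node has more than $2y$ such edges with probability at most $e^{-y/3}$. Take a union bound, and round real $y$ up.

(b) The expected number of paths with $\ell$ edges and weight at most $\ell/e^2$ is at most $n(\ell/e^2)^\ell/\ell!\le ne^{-\ell}$. Sum over $\ell>2L$.

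(c) Let $\nu=\lceil n/100\rceil$. Except with probability $4^ne^{-D\nu^2/n}=o(1)$,
\begin{equation}\label{eq:joined}
\text{any two sets of at least $\nu$ nodes intersect or are joined by a light edge.}
\end{equation}
Choose a largest $B\subseteq U$ such that $|B|\le2\nu$ and $B$ has at most $|B|$ light neighbors in $U\setminus B$. Since $|U|\ge5\nu$, \eqref{eq:joined} gives $|B|<\nu$. Put $U^*=U\setminus B$. By the maximality of $B$,
\begin{equation}\label{eq:expand}
\text{every $T\subseteq U^*$ with $1\le|T|\le\nu$ has more than $|T|$ light neighbors in $U^*\setminus T$.}
\end{equation}
Balls in the light graph on $U^*$ thus double until they have $\nu$ nodes, and then \eqref{eq:joined} applies.

(d) Condition on the set of light edges, and construct the core $V^*$ of $V$ as above. Let $y\in[200L,pn]$ be an integer. The pairs now have weight at most $y$ independently, each with probability at least $y/(2n)$. Fix a set of $\sigma\le2n/y$ nodes. The expected number of nodes of $V^*$ outside it that have such an edge to it is at least $\sigma y/8$. By Chernoff's bound the number is below $\sigma y/16$ with probability at most $e^{-\sigma y/64}\le n^{-3\sigma}$. W.h.p.\ this happens for no set and no $y$.

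Take $y=\lfloor\min\{z/2,pn\}\rfloor$ and $\sigma=\lceil64R/y\rceil$. Then $\sigma y\le2n$. Also $\sigma\le|S|$, because either $y=\lfloor pn\rfloor$ and $\sigma=1$, or $y\ge z/3$. Hence at least $3R$ nodes of $V^*\setminus F$ have an edge of weight at most $z/2$ to $S$. By \eqref{eq:expand}, each step along light edges inside $V^*\setminus F$ multiplies the number of nodes reached by at least $5/3$, until there are $\nu$ of them. This takes at most $2L$ steps. Apply \eqref{eq:joined} to the nodes reached and $U\setminus F$. The resulting path has $w(\pi)+|\pi|\le z/2+1+(D+1)(2L+1)<z-1$.
\end{proof}

By (d) with $R=1$ and $F=\emptyset$, every node is within distance $C_0L$ of more than $n/2$ nodes. So w.h.p.\ all distances in $G$ are at most $\Delta=2C_0L$. By (b), the shortest path tree then has height at most $h=\lceil e^2\Delta\rceil$.

\subsection{Structural relaxation: lower bounds}\label{sec:lower}

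The counter below, a chain of detours with geometrically decreasing gains, follows the classical exponential examples~\cite{johnson,shier}. Our task is to find it in a random graph, with no harmful shortcuts and with a small neighborhood.

Let $m=\lfloor c\rho^{1/4}\rfloor$ for a small constant $c>0$. If $m<L$, the lower bound of Theorem~\ref{thm:str} follows from $\Ws\ge n$. So assume $m\ge L$, and put
\begin{gather*}
q=\lceil2m/L\rceil+1,\qquad K=\lceil n^{2/5}\rceil,\qquad\Lambda=(8D+200)L,\\
Y=4q\Lambda,\qquad X=mY,\qquad N=2qm(8L+3).
\end{gather*}
Then $Y=O(m)$ and $N,X=O(m^2)$. We choose $c$ so that $N$ and $3X$ are at most $\sqrt\rho/10$.

\begin{lemma}\label{lem:chain}
W.h.p.\ there are distinct nodes $x_0=s,x_1,\dots,x_m$ and cycles $Z_1,\dots,Z_m$, on at most $N$ nodes in total, with the following properties.
\begin{enumerate}
\item[(i)] $Z_j$ consists of two paths $Q_j^+,Q_j^-$ from $x_{j-1}$ to $x_j$. Each has weight at most $Y$ and ends with an edge of weight above $1$. The cycles are disjoint, except that $Z_j$ and $Z_{j+1}$ share $x_j$.
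\item[(ii)] Any two of these nodes that lie on no common $Z_j$ form a pair of weight above $X$.
\item[(iii)] At least $m/2$ cycles are \emph{good}: all their chords have weight above $Y$, and
\begin{equation}\label{eq:gap}
3^{-j}<w(Q_j^+)-w(Q_j^-)<2\cdot3^{-j}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We expose weights by queries of the form ``is $w(e)\in I$?'', where $I\subseteq(0,X]$ is an interval. A positive answer reveals the weight. A pair is \emph{open} if it has had no positive answer. Given all answers, the weights of open pairs are independent. On the part of $(0,pn]$ not yet excluded, each has density between $1/n$ and $2/n$.

\emph{The pool.} Split $V$ into halves $V',V''$, and query all pairs inside each half with $(0,D]$. We maintain a pool of available nodes, initially $V$. To \emph{retire} a node is to remove it, and its light neighbors in its own half, from the pool. First retire $s$.

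\emph{Bundles.} Given two retired nodes $x,x'$, called terminals, we build a bundle of $K$ routes between them.
\begin{enumerate}
\item Take cores $U',U''$ of the parts of the pool in $V'$ and $V''$. Suppose this is the $i$th bundle at $x$; we will have $i\le4$. Query the pairs $(x,u)$, $u\in U'$, with $(20iL,20(i+1)L]$, stopping at the first positive answer. Let $u$ be the node found. Link $x'$ to a node $u'\in U''$ in the same way.
\item Take breadth-first trees of the light graphs on $U'$ and $U''$, rooted at $u$ and $u'$, and a largest level of each tree. A pair $(v,v')$ from these two levels defines a route $x,u,\dots,v,v',\dots,u',x'$. Apart from $w(v,v')$, its weight is known and at most $\Lambda$. For pairs never queried before, ask whether the route has weight in $(2\Lambda,4\Lambda]$. Stop after $K$ positive answers, and give up after $Kn$ queries.
\item Retire all inner nodes of the $K$ routes found.
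\end{enumerate}

\emph{Cycles.} To build $Z_j$, pick $2q-1$ terminals from the pool, retiring each before picking the next. Arrange them with $x_{j-1}$ in a circle, and let $x_j$ be opposite $x_{j-1}$. Build a bundle between each two consecutive terminals. Select one route from every bundle, so that \eqref{eq:gap} holds if this is possible. The selected routes form $Z_j$. Query its chords with $(0,Y]$. Finally, query all pairs between $Z_j\setminus\{x_j\}$ and the pool with $(0,X]$, and delete from the pool the nodes with a positive answer. A route has at most $8L+3$ edges, so the size bound, (i) and (ii) hold by construction.

\emph{The construction succeeds.} We abort if a search fails, if a core does not exist, or if the pool has fewer than $n/5$ nodes in one half. On the event of Lemma~\ref{lem:graph}, retirements remove $O(m^2KL)=o(n)$ nodes and deletions remove at most $3NX\le n/100$. So only a search can fail.

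The pairs queried in step 1 are open, and their intervals are disjoint from those queried earlier for the same pair. (The intervals of step 2 lie above $\Lambda$.) A core has at least $n/10$ nodes, so such a search fails with probability at most $n^{-2}$. In step 2 there are $\Omega(n^2/L^2)$ candidate pairs. Only $O(qmKn)=O(n^{19/10})$ of them can have been queried before. Each new query succeeds with probability $2\Lambda/n$, so this search fails with probability $e^{-\Omega(K)}$. There are $O(\sqrt n)$ searches in all.

\emph{The weight difference.} Given the past, each route found has a weight uniform in $(2\Lambda,4\Lambda]$. We use a second moment argument of the kind known from number partitioning~\cite{kklo}. Let $\Xi$ count the selections for $Z_j$ that satisfy \eqref{eq:gap}. For a fixed selection, the difference in \eqref{eq:gap} is a sum of $2q$ independent variables uniform in $[-\Lambda,\Lambda]$. By the local limit theorem, its density on $[0,1]$ is $\Omega(1/(\Lambda\sqrt q))$. The selection therefore succeeds with probability $\beta=\Omega(3^{-j}/(\Lambda\sqrt q))$. Since $K^{2q}\ge n^{4/5}e^{8m/5}$, we have $\mathbb E\,\Xi=K^{2q}\beta\to\infty$, uniformly in $j$.

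Selections with no common route are independent. At most a fraction $2q/K$ of the pairs of selections share a route. Two distinct selections both succeed with probability at most $\beta\,3^{-j}/(2\Lambda)=O(\beta^2\sqrt q)$, since the second contains a route that the first does not. As $q\le n^{1/4}$, Chebyshev's inequality gives
\[
\Pr[\Xi=0]\le1/\mathbb E\,\Xi+O(q^{3/2}/K)=o(1).
\]

\emph{The chords.} All chords of $Z_j$ are open when its routes are selected. Indeed, retirement excludes known light edges at a terminal or between different bundles, and a path from the root of a breadth-first tree has no light chord. The edges found in step 1 lie on the cycle. An edge found in step 2 has both ends on the cycle only if its own route was selected, because a route meets each of the two chosen levels once. There are $O(m^2)$ chords, so one of them has weight at most $Y$ with probability $O(m^2Y/n)=o(1)$.

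The expected number of completed cycles that are not good is thus $o(m)$, and Markov's inequality gives (iii).
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:str}, lower bound)]
The \emph{branches} of a good cycle are $Q_j^+$ and $Q_j^-$, in this order. Any other cycle has one branch, the shortest path from $x_{j-1}$ to $x_j$ in the subgraph induced by its nodes. We run $\mathrm{visit}(0)$, with one relaxation per phase, where
\begin{quote}
$\mathrm{visit}(j)$: Relax $x_j$. If $j<m$, then for each branch of $Z_{j+1}$ in turn, relax its inner nodes in order and call $\mathrm{visit}(j+1)$.
\end{quote}
The \emph{planned label} of a relaxation is the weight of the path from $s$ along the currently chosen branches. It is at most $X$. The successive planned labels of a node strictly decrease, since by \eqref{eq:gap} the gain at a good cycle exceeds the sum of the gains at all later good cycles.

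We show by induction that every node, when its turn comes, is active and has its planned label. Its predecessor on the branch offers it this label, and the node is relaxed before the next planned offer reaches it. It therefore suffices to show that any other offer, from $u$ to $v$, exceeds all labels planned for $v$ afterwards.

If $u$ and $v$ share no cycle, this follows from (ii). Otherwise let $u,v\in Z_j$. Let $a$ be the label in the latest relaxation of $x_{j-1}$, and let $\varphi$ be the weight from $x_{j-1}$ to $v$ along the first branch containing $v$. All later planned labels of $v$ are at most $a+\varphi$. If $Z_j$ is not good, the offer exceeds $a+\varphi$ because shortest paths are unique. If $Z_j$ is good and $(u,v)$ is a chord, the offer exceeds $a+Y$. In the remaining case $v$ directly precedes $u$ on a branch, and the label of $u$ already exceeds $a+\varphi$. For $u=x_j$ this uses that the last edges are heavier than the difference in \eqref{eq:gap}. This completes the induction.

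Every node other than $s$ with a label below $X$ has an edge of weight below $X$ to one of the cycles. By Lemma~\ref{lem:graph}(a), a phase ignores at most $3NX\le\rho$ nodes. After $\mathrm{visit}(0)$ we finish by always relaxing the active node of smallest label. The execution is structural, and it relaxes $x_m$ at least $2^{m/2}$ times. Hence $\Ws\ge\max\{n,2^{m/2}\}$.
\end{proof}

\begin{proof}[\bf Proof (Proposition~\ref{prop:small})]
Put $\Delta'=2\Delta+10L$ and $J=\lfloor\rho/(20\Delta')\rfloor$. We may assume $J\ge1$. Let $F$ be the set of nodes $v\ne s$ with $w(s,v)\le(3J+2)\Delta'$. W.h.p.\ $|F|\le\rho$, and for each $j\in\{1,\dots,J\}$ some $v_j\in F$ has $3j\Delta'<w(s,v_j)\le(3j+1)\Delta'$. The pairs not containing $s$ are independent of these events. So w.h.p.\ the graph $G'=G-F-s$, which has at least $n/2$ nodes, has all distances at most $2\Delta$, and each $v_j$ has an edge of weight at most $10L$ into $G'$.

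Relax $s$. For $j=J,\dots,1$, relax $v_j$, and then keep relaxing the smallest active node of $G'$ until there is none. Only nodes of $F$ are ignored. All labels in $G'$ exceed $(3j+2)\Delta'$ before sweep $j$, and lie in $(3j\Delta',(3j+2)\Delta']$ after it. Each sweep thus relaxes all of $G'$, and the work is at least $Jn/2$.
\end{proof}

\subsection{Structural relaxation: upper bound}

As in the smoothed analysis of local search~\cite{erv}, we bound the number of steps during which a potential hardly moves. These steps follow almost tight paths, and the rank bound limits how many such paths there can be. Put
\[
R=2\rho,\qquad b=\rho^{1/4}+3L,\qquad\gamma=e^{-8b}/n.
\]
An edge of weight $y$ has \emph{cost} $\kappa(y)=1+2\ln(1+y)$, which is less than $b$. The cost of a path is the sum of the costs of its edges.

\begin{lemma}\label{lem:ties}
W.h.p.\ every edge has weight above $\gamma$, and any two distinct, internally disjoint paths with the same ends and with cost at most $4b$ each differ in weight by more than $2\gamma$.
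\end{lemma}

\begin{proof}
The first claim fails with probability at most $n\gamma$. Two paths as in the second claim, with $i$ and $j$ edges, can be chosen in at most $n^{i+j}$ ways, and their edge weights have joint density at most $n^{-i-j}$. The expected number of violations is thus at most the volume of the set of violating weight vectors. Given all weights but one, the last is confined to an interval of length $4\gamma$. The others satisfy $e^{8b}\prod e^{-\kappa(y)}\ge1$. Since $\int_0^\infty e^{-\kappa(y)}dy=1/e$, the total volume is at most $\sum_{i,j\ge1}4\gamma e^{8b}e^{1-i-j}=O(1/n)$.
\end{proof}

Assume the conclusions of Lemmas~\ref{lem:graph} and~\ref{lem:ties}, and fix a structural execution. The potential $\Psi_t=\sum_v\min\{\delta_t(v),n^2\}$ never increases. An \emph{epoch} is a maximal run of phases with the same value of $\lfloor\Psi_t/\gamma\rfloor$. There are at most $n^3/\gamma+1$ epochs.

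Fix an epoch. Let $\delta$ denote the labels at the start of its last phase, and let $S$ be the set of nodes relaxed in its other phases. We may assume $S\neq\emptyset$. Finite labels are at most $n^2-n$, so every phase $t$ of the epoch satisfies
\begin{equation}\label{eq:epoch}
\delta(v)\le\delta_t(v)<\delta(v)+\gamma\quad\text{whenever }\delta(v)<\infty.
\end{equation}
An oriented path inside $S$, possibly a single node, is \emph{tight} if each of its subpaths, from $u$ to $v$ say, has weight within $\gamma$ of $\delta(v)-\delta(u)$. By Lemma~\ref{lem:ties}, $\delta$ strictly increases along a tight path. Also, \emph{at most one tight path of cost at most $4b$ joins two given nodes}. Indeed, follow one of two such paths from their first divergence until it meets the other again. This yields two internally disjoint tight paths with the same ends, contrary to the lemma.

The first step is to show that the labels in $S$ are concentrated. This is the only place where the rank bound is used.

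\begin{lemma}\label{lem:area}
There is a real $\mu$ such that for every $z\ge C_0L$, each of the sets $\{v\in S:\delta(v)\le\mu-z\}$ and $\{v\in S:\delta(v)\ge\mu+z\}$ has fewer than $C_0R/z$ nodes.
\end{lemma}

\begin{proof}
Call $u$ \emph{closed} if $\delta(v)\le\delta(u)+w(u,v)+1$ for all $v$. By \eqref{eq:epoch} all nodes of $S$ are closed. Let $f=\max_{v\in S}\delta(v)$, and let $F$ be the set of nodes with $\delta\le f-1$ that are not closed. Some phase $t$ of the epoch has $f_t\ge f$. By \eqref{eq:inactive} and \eqref{eq:epoch}, every node of $F$ is then active with a label below $f_t$. So $|F|\le R$ by \eqref{eq:rank}.

Suppose a path $\pi$ avoids $F$ and leads from a node with $\delta\le a$ to a node with $\delta\ge a'$, where $a<a'\le f-1$. All its nodes before the first one with $\delta\ge a'$ are closed. Therefore
\begin{equation}\label{eq:lip}
a'-a\le w(\pi)+|\pi|.
\end{equation}
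Let $\mu_0\le\infty$ be a median of $\delta$ over $V$, and put $\mu=\min\{\mu_0,f-1\}$. If the first set in the statement were too large, Lemma~\ref{lem:graph}(d) with $U=\{\delta\ge\mu\}$ would contradict \eqref{eq:lip} for $a=\mu-z$ and $a'=\mu$. If the second set is nonempty, then $\mu+z\le f$, so $\mu=\mu_0$. The same argument then applies with $U=\{\delta\le\mu\}$, $a=\mu$ and $a'=\mu+z-1$.
\end{proof}

Next we count tight paths. A tight path is determined by a few of its nodes. To avoid losing a logarithm in the exponent, we use that these nodes can be chosen in many ways.

\begin{lemma}\label{lem:count}
Let $S'\subseteq S$ have $n'\le H$ nodes. Suppose that every tight path in $S'$ has weight at most $H$ and cost at most $\Gamma$, where $0<\Gamma\le H$. Then $S'$ contains at most $(n')^3(7H/\Gamma)^{2\Gamma/b}$ tight paths.
\end{lemma}

\begin{proof}
Cut a tight path greedily into $r$ blocks of consecutive edges, each of cost in $[b,2b)$, and a remainder of cost below $b$. Then $r<n'$ and $rb\le\Gamma$. A \emph{signature} of the path consists of its two ends and a set of $r$ marked nodes, obtained by marking the head of one edge in each block. A signature determines the path: its nodes are ordered by $\delta$, and consecutive ones are joined by tight paths of cost at most $4b$. For a given $r$ there are at most $(n')^2\binom{n'}r$ signatures.

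Let $r\ge1$, and let block $i$ have $\ell_i$ edges and weight $y_i$. From $\ln(1+y)\le\sqrt y$ and the Cauchy--Schwarz inequality we get $b\le\ell_i+2\sqrt{\ell_iy_i}$. So $\ell_i\ge b/2$ or $\ell_iy_i\ge b^2/16$, and in both cases $b/\ell_i\le2+16y_i/b$. By the inequality of arithmetic and geometric means, the number of signatures of the path is
\[
\prod_{i=1}^r\ell_i\ge\left(\frac b{2+16H/(rb)}\right)^r\ge\left(\frac{rb^2}{18H}\right)^r.
\]
Since $\binom{n'}r\le(eH/r)^r$ and $18e<49$, at most $(n')^2(7H/(rb))^{2r}$ paths have $r$ blocks. This expression increases with $r$ while $rb\le H$. At most $(n')^2$ paths have $r=0$. Summing over $r$ proves the claim.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:str}, upper bound)]
Consider a relaxation in the epoch, before its last phase. Pass to the relaxation that supplied its label, and repeat as long as that relaxation belongs to the epoch. By \eqref{eq:epoch} the nodes visited, read in reverse, form a tight path. Its first node was relaxed with the label it had at the start of the epoch. The path thus determines the node and the label of the relaxation we started from. So the work of the epoch is at most $P$ plus the number of tight paths.

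Split $S$ into a central layer $|\delta-\mu|<C_0L$ and outer layers $z\le\delta-\mu<2z$ and $z\le\mu-\delta<2z$, for $z=2^iC_0L$ and $i\ge0$. Since $\delta$ increases along a tight path, the path is determined by its pieces in the layers. Each piece is empty or tight.

In the central layer, tight paths have weight $O(L)$, and hence cost $O(L)$ by Lemma~\ref{lem:graph}(b). Lemma~\ref{lem:count} with $H=n$ shows that there are $n^{O(1)}$ of them.

By Lemma~\ref{lem:area}, an outer layer has $n'<C_0R/z\le R$ nodes, so $O(\ln R)$ outer layers are nonempty. Tight paths in such a layer have weight at most $2z$. Put
\[
\theta=\max\{z/\sqrt R,\ \sqrt R/z\}.
\]
Both $n'$ and $2z$ are $O(\theta\sqrt R)$. If $z\le\sqrt R$, these paths have cost $O(z)=O(\sqrt R/\theta)$ by Lemma~\ref{lem:graph}(b). If $z>\sqrt R$, then $n'=O(\sqrt R/\theta)$. In that case $\ln(1+y)\le4y^{1/4}$ and H\"older's inequality bound the cost by
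\[
n'+8(n')^{3/4}(2z)^{1/4}=O\bigl(\sqrt{R/\theta}\bigr).
\]
We may therefore apply Lemma~\ref{lem:count} with $H=C\theta\sqrt R$ and $\Gamma=C\sqrt{R/\theta}$ for a constant $C$. The logarithm of the number of possible pieces in this layer is
\[
O\left(\ln R+\frac{\sqrt R}b\cdot\frac{1+\ln\theta}{\sqrt\theta}\right).
\]
As $z$ moves away from $\sqrt R$ in either direction, $\theta$ doubles from layer to layer. The sum over all outer layers is thus $O(\ln^2R+\sqrt R/b)=O(\rho^{1/4})$.

Each epoch has work $n^{O(1)}e^{O(\rho^{1/4})}$, and the number of epochs obeys a bound of the same form.
\end{proof}

\subsection{Temporal relaxation}

Let $g_t$ be the smallest active label at the start of phase $t$. It never decreases. Ancestors and descendants refer to the shortest path tree. We have
\begin{equation}\label{eq:anc}
\text{if $\delta_t(v)>d(v)$, then $v$ has an active proper ancestor $u$ with $\delta_t(u)=d(u)$.}
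\end{equation}
Indeed, take the first node on the tree path to $v$ that has not yet been relaxed with its true distance.

Cut a temporal execution into \emph{rounds}. A round ends with the phase in which its number of pushes reaches $\rho$, or when the execution ends. Its \emph{body} consists of all its phases but the last, and contains fewer than $\rho$ pushes. A label pushed in round $i$ cannot be ignored from round $i+2$ on.

Phase $t$ \emph{crosses} the value $z$ if $g_t\le z<f_t$. The next lemma adapts the usual argument of following a shortest path one edge at a time~\cite{akn,delta,ws}.

\begin{lemma}\label{lem:cross}
If the tree has height at most $h$, then for every $z$ the phases crossing $z$ lie in at most $2h+1$ rounds.
\end{lemma}

\begin{proof}
Let these rounds be $r_1<r_2<\cdots$. We claim that a node $v$ of depth $j$ with $d(v)\le z$ is relaxed with its true distance by the end of round $r_{2j+1}$. This is clear for $s$. For $j\ge1$, induction shows that the final label of $v$ is pushed by the end of round $r_{2j-1}$. A crossing phase of round $r_{2j+1}$ cannot ignore it, which proves the claim. After round $r_{2h+1}$ we therefore have $g_t>z$.
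\end{proof}

Put $M=\sqrt{\rho n}$ and $\eta=(\rho/n)^{1/4}/L^3$. Let $z_1$ be the $\lceil M/2\rceil$th smallest distance from $s$.

\begin{lemma}\label{lem:tree}
W.h.p.\ (a) every node $u$ with $d(u)>z_1$ has $O(nL/M)$ descendants, and (b) at most $n\eta L^3$ paths $\pi$ from $s$ satisfy $0<w(\pi)-d(v)\le\eta$, where $v$ is the last node of $\pi$.
\end{lemma}

\begin{proof}
(a) Expose the tree in order of distance, and stop if a distance exceeds $\Delta$. Condition on the tree on the first $i$ nodes with its weights, on the next node, and on its distance $z\le\Delta$. Its parent is $x$ with probability proportional to the hazard rate $1/(n-z+d(x))$. This probability is at most $\alpha/i$, where $\alpha=1+2\Delta/n$.

Let $T_i$ be the size of the subtree of the $j$th node when $i$ nodes are exposed, and let $r=\lceil2L\rceil$. The next step multiplies the expectation of $T_i(T_i+1)\cdots(T_i+r-1)$ by at most $1+r\alpha/i$. The $r$th moment of the final size is thus at most $r!\,O(n/j)^r$. By Markov's inequality the size is $O(nL/j)$, except with probability $n^{-2}$. Take a union bound over $j>M/2$.

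(b) The edges of weight at most $1/2$ form a subcritical random graph, whose components have $O(L)$ nodes w.h.p.~\cite{er}. Condition on the tree and its weights. We may assume that it has height at most $h$, that its distances are at most $\Delta$, and that its edges of weight at most $\eta$ form components of $O(L)$ nodes. The other weights are independent, with $w(u,v)$ conditioned to exceed $|d(u)-d(v)|$.

The excess $w(\pi)-d(v)$ is the sum of the nonnegative \emph{slacks} $d(x)+w(x,x')-d(x')$ of the steps $(x,x')$ of $\pi$. A non-tree step has slack at most $\eta$ with probability at most $2\eta/n$. A path counted in (b) consists of $j\ge1$ distinct non-tree edges and $j+1$ tree paths. Each tree path first climbs, along edges of weight at most $\eta$, and then descends. Given its last node, there are $O(hL)=O(L^2)$ choices for its first node. Choosing $\pi$ backwards bounds the expected count by $n\sum_{j\ge1}O(\eta L^2)^j=O(n\eta L^2)$. Now apply Markov's inequality.
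\end{proof}

Call phase $t$ \emph{early} if $g_t\le z_1$, and \emph{late} otherwise. In late phases, ignored nodes have small subtrees. In early phases we use instead that pushes are frequent.

\begin{lemma}\label{lem:early}
There is a constant $c_1>0$ such that, if $\rho\le c_1n/L^4$, then w.h.p.\ every temporal execution relaxes at most $M$ distinct nodes in its early phases.
\end{lemma}

\begin{proof}
Put $\tau=\lceil2000\rho L\rceil$ and $y=n/(10M)$. Choose $c_1$ so that $(2h+1)(\tau+\rho)\le M/3$. Note that $ML=o(n)$ and $200ML\le\tau y\le n$.

A \emph{configuration} consists of disjoint node sets $S,U$ with $|S|\le M$ and $|U|=\tau$, and integers $r_x\in[0,n]$ for $x\in S$. There are at most $e^{4ML}$ configurations. A node $v\notin S\cup U$ is \emph{covered} if $w(x,v)<r_x$ for some $x\in S$. It is \emph{improvable} if $w(x,v)>r_x+y+1$ for all $x\in S$, and $w(u,v)\le y$ for some $u\in U$. We first show that w.h.p.
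\begin{equation}\label{eq:config}
\text{every configuration has at least $n/8$ covered or at least $2\rho$ improvable nodes.}
\end{equation}
For a fixed configuration the nodes $v$ behave independently and identically. If each is covered with probability at least $1/4$, the first alternative fails with probability $e^{-\Omega(n)}$. Otherwise each is improvable with probability at least
\[
\left(\frac34-\frac{M(y+1)}n\right)\left(1-e^{-\tau y/n}\right)\ge\frac{\tau y}{4n}.
\]
The expected number of improvable nodes is then at least $40ML$, and the second alternative fails with probability at most $e^{-5ML}$. A union bound gives \eqref{eq:config}.

Consider an initial segment of the body of a round, at whose end the execution has relaxed at most $M$ distinct nodes. We claim that fewer than $\tau$ nodes are relaxed for the first time in this segment. Otherwise let $U$ consist of $\tau$ of them. Let $S$ be the set of nodes relaxed before the round, and let $\ell_x$ be the last label with which $x\in S$ was relaxed before the round. Let $f$ be the largest $f_t$ in the segment, and let $r_x$ be $\lfloor f-\ell_x\rfloor$ truncated to $[0,n]$.

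Covered nodes have labels below $f$ throughout the round. In a phase with $f_t=f$, each of them is active or has been relaxed. By \eqref{eq:rank} there are at most $2\rho+M<n/8$ of them. So at least $2\rho$ nodes are improvable. Each of these, except possibly $s$, has a label above $f+y$ before the segment and at most $f+y$ after it. This gives at least $\rho$ pushes in the body, a contradiction. The claim follows.

Suppose now that the number of distinct relaxed nodes first exceeds $M$ in an early phase. Up to and including this phase, each round relaxes at most $\tau+\rho$ new nodes, by the claim. Nodes with $d(v)>z_1$ have only been relaxed in phases crossing $z_1$. By Lemma~\ref{lem:cross} the total is at most $\lceil M/2\rceil+(2h+1)(\tau+\rho)\le M$, again a contradiction.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:tmp})]
We first show that every round contains $O(ML^2)$ useless relaxations. Its last phase contributes at most $\rho$, and the nodes pushed in its body are relaxed at most $2\rho$ times in the body. Call the other nodes \emph{stable}. Each is relaxed at most once in the body. If $\rho>c_1n/L^4$, then $n=O(ML^2)$ and we are done.

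Otherwise, Lemma~\ref{lem:early} shows that at most $M$ stable nodes are relaxed in early phases. Among the late phases of the body, if there are any, let $t$ have the largest $f_t$. A stable node $v$ that is uselessly relaxed in one of them has $d(v)<\delta_t(v)\le f_t$. By \eqref{eq:anc} it has an ancestor $u$ that is active in phase $t$, with
\[
z_1<g_t\le\delta_t(u)=d(u)<f_t.
\]
By \eqref{eq:rank} there are at most $2\rho$ such nodes $u$. By Lemma~\ref{lem:tree}(a) they have $O(\rho nL/M)=O(ML)$ descendants. This proves the bound for a round.

Now consider any useless relaxation, of a node $v$ in a phase $t$. By Lemma~\ref{lem:tree}(b), at most $n\eta L^3$ of these have $\delta_t(v)\le d(v)+\eta$. For each of the others, \eqref{eq:anc} shows that phase $t$ crosses the multiple of $\eta$ in $[d(v),d(v)+\eta)$. At most $\Delta/\eta+2$ multiples can occur. By Lemma~\ref{lem:cross} the useless work is at most
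\[
n\eta L^3+(\Delta/\eta+2)(2h+1)\cdot O(ML^2)=O\bigl(n^{3/4}\rho^{1/4}L^7\bigr).\qedhere
\]
\end{proof}

\subsection{The hybrid $k$-priority specification}

The hybrid data structure of~\cite{source} is specified by a local temporal rule: the last $k$ pushes of \emph{each} place may be ignored. This implies structural relaxation with $\rho=Pk$. Although the rule refers to age, it does not by itself give the bound of Theorem~\ref{thm:tmp}.

\begin{corollary}\label{cor:hybrid}
Let $p$ be constant and $Pk\le n$, and suppose that a relaxation makes its pushes in order of decreasing edge weight. Then w.h.p.\ the local rule admits an execution with work $\exp(\Omega(\sqrt{\min\{P,k\}}))$. If $P=k$ and $\rho=Pk\le pn/200$, the maximum work under this rule is $\exp(\Theta(\ln n+\rho^{1/4}))$ w.h.p.
\end{corollary}

\begin{proof}
Use the construction of Section~\ref{sec:lower} with $\min\{P,k\}^2$ in place of $\rho$; the case $m<L$ is again trivial. Then $N\le P$ and $3X\le k$. Give each node of the cycles its own place, which relaxes no other node during $\mathrm{visit}(0)$. An ignored node received its label from some such node $u$ over an edge of weight below $X$. This happened in the latest relaxation of $u$, since a later one would have lowered the label again. By Lemma~\ref{lem:graph}(a), the push is among the last $3X$ pushes of that place. The upper bound follows from Theorem~\ref{thm:str}.
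\end{proof}

In this execution places are idle for long periods and ignore their own items. The implementation in~\cite{source} never does the latter, so the corollary concerns only its specification.

\section{Conclusion}

On dense random graphs, and against an adversary who knows the weights, structural relaxation guarantees polynomial work for Dijkstra's algorithm exactly when $\rho=O(\log^4n)$. Global temporal relaxation guarantees $(1+o(1))n$ work whenever $\rho=o(n/\log^{28}n)$. A data structure that drops the temporal property therefore needs some other property, such as fairness or randomization, to retain a comparable guarantee.

Our bounds are asymptotic, and they assume that a popped task is executed in the same phase. We have not optimized the error term in Theorem~\ref{thm:tmp} and do not claim that it is tight. It also remains to determine the degree of the polynomial in Theorem~\ref{thm:str} for $\rho=O(\log^4n)$, and to treat sparse random graphs.

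\end{document}
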